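\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FIT}{\mathrm{FIT}}
\newcommand{\QUAD}{\mathrm{QUAD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Continuous Piecewise Linear Least Squares with Shared Breakpoints in Fixed Dimension:\\ Exponential Precision and Quadratic Systems of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

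\begin{document}
\maketitle

\begin{abstract}
We study exact least-squares fitting of $D$ equally spaced time series by continuous piecewise linear functions with $K$ segments, shared real breakpoints, and unrestricted slopes. Here $D$ is fixed and $K$ is part of the input. For one series, the problem is treated by mixed-integer programming with linear constraints. We show that two series can already require exponentially many bits of precision. For every even $K\ge4$, there are two series of $13K$ integers of magnitude $O(K^3)$ for which every optimal fit has a breakpoint at a positive distance of at most $2^{-2^{K/2}}$ from an observation time. Every nonzero rational polynomial vanishing at this breakpoint has an exponentially long coefficient list. For $D=2$, the decision problem is NP-hard even when the segment assignment is given, and it is at least as hard as comparing the length of a planar polygonal path with an integer. Finally, we characterize the problem in every fixed dimension, up to a constant factor in the dimension. Feasibility in a cube of quadratic systems of width $w$ reduces to fitting $2w+24$ series, and fitting $D$ series reduces to systems of width $5D+10$.
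\end{abstract}

\section{Introduction}

Change-point detection by piecewise linear (PWL) fitting divides a time series into contiguous segments and describes each segment by a line. When several series respond to the same events, they are fitted with one common segmentation. When they record quantities that cannot jump, such as the coordinates of a moving particle \cite{do}, consecutive lines must also meet.

Mixed-integer programming (MIP) handles either requirement separately. For one series, continuity can be written with linear constraints \cite{rebennack}. Narula, Dey, and Xie \cite{source} strengthen such models with a segment-assignment block whose relaxation is integral. They extend it to several series with shared change-points, but without continuity. This leaves open whether the two requirements together admit a comparable exact treatment, at least for a small number of series.

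This paper identifies the obstacles to such a treatment. They lie in the exact positions of the breakpoints between observations, and they remain after the segment assignment has been found. All results concern the least-squares loss, equally spaced observations, unrestricted slopes, and a number of segments $K$ that is part of the input. The contributions are as follows.
\begin{itemize}
\item For two series of small integers, an optimal breakpoint can have no defining polynomial of subexponential length. In the same instances, a wrong segment assignment has a relative optimality gap of at most $2^{-2^{K/2}}$ (Theorem~\ref{thm:precision}). No complexity assumption is needed.

\item For two series, the decision problem is at least as hard as deciding whether a sum of Euclidean lengths is at least a given integer (Theorem~\ref{thm:roots}). To our knowledge, that problem is not known to be in NP. The fitting problem is also NP-hard when the segment assignment is prescribed (Theorem~\ref{thm:np}).

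\item Fitting $D$ series is equivalent, up to a constant factor in $D$, to solving in a cube a list of quadratic equations in which at most $D$ variables are in use at any time (Theorem~\ref{thm:width}). With $28$ series, the field generated by the optimal breakpoints can be forced to contain any prescribed real algebraic number (Corollary~\ref{cor:consequences}).
\end{itemize}

\subsection{Literature Review}

Without continuity, dynamic programming solves the problem in every dimension \cite{bai}. With continuity and one series, there are approximation schemes \cite{aronov}, an exact dynamic program for breakpoints at observation times \cite{fearnhead}, and MIP formulations \cite{goldberg,kong,source,rebennack}. In the formulation of \cite{rebennack}, fixing the binary variables leaves a convex quadratic program, so there are rational optimal solutions of polynomial size.

The closest work is by Narula and Dey \cite{single}, who study several series with a single shared breakpoint. They show that the optimal breakpoint can be irrational for two series. They also show that it can be computed in polynomial time, in the form of a rational polynomial and an isolating interval. They leave open the case of several breakpoints and ask whether it is NP-hard when their number is part of the input. Theorem~\ref{thm:np} answers this question for least squares. Theorem~\ref{thm:precision} shows that, in their output format, the answer itself can have exponential length.

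Bertschinger et al.\ \cite{bertschinger} prove that training a two-layer ReLU network with two inputs and two outputs is complete for the existential theory of the reals, $\exists\R$, and can require arbitrary algebraic numbers. They too obtain nonlinearity from breakpoints shared between outputs. Their gadgets cross in the input plane, which is impossible on a time axis.

We use several standard ideas. Repeated squaring produces numbers of exponential length, as in Khachiyan's example for semidefinite programming (see \cite{pataki}, and \cite{bdh} for polynomial optimization). Our NP-hardness proof adapts the ruler-folding reduction of \cite{hopcroft}. The difficulty of comparing sums of Euclidean lengths goes back to \cite{garey}; see \cite{allender} for an upper bound. Approximate linear formulations for polynomial systems of bounded width are given in \cite{munoz}. The new step here is to make a least-squares objective enforce nonlinear equations exactly, using a number of series that does not grow with the number of equations.

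Section~\ref{sec:model} states the problem. Section~\ref{sec:two} treats two series, and Section~\ref{sec:width} treats general dimension. Section~\ref{sec:conclusion} concludes.

\section{Multiple Change-Point Detection with Shared Breakpoints}
\label{sec:model}

The data are $y_1,\dots,y_T\in\Q^D$ and an integer $K$ with $1\le K\le T-2$. A \emph{fit} is a continuous function $f:[1,T]\to\R^D$, together with breakpoints $1=r_0\le r_1\le\dots\le r_K=T$, such that $f$ is affine on each $[r_{j-1},r_j]$. When counting breakpoints, we count $r_1,\dots,r_{K-1}$ with multiplicity. The \emph{loss} of a fit is $\sum_t|y_t-f(t)|^2$, where $|\cdot|$ is the Euclidean norm. The infimum of the loss is $\OPT$. As in \cite{source}, a \emph{segment assignment} may place observation $t$ in segment $j$ only if $r_{j-1}\le t\le r_j$. As in \cite{single}, slopes and intercepts are unrestricted.

\begin{definition}[Fitting Problem]
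$\FIT_D$ is the problem of deciding, given $y$, $K$, and $\beta\in\Q$, whether $\OPT\le\beta$.
\end{definition}

The infimum is attained in all yes-instances of our hardness reductions. They therefore also apply to the question of whether some fit has loss at most $\beta$. They extend to larger $D$ by adding zero series.

The coordinates of a fit are exactly the linear combinations of affine functions and the \emph{hinges} $t\mapsto\max\{t-r_j,0\}$. Write $(\Delta f)_t=f(t-1)-2f(t)+f(t+1)$. The hinge at $t+\theta$, with $t$ an integer and $0\le\theta<1$, has second differences
\begin{equation}\label{eq:hinge}
1-\theta\ \text{ at } t,\qquad \theta\ \text{ at } t+1,\qquad 0\ \text{ elsewhere.}
\end{equation}
All projectors below are orthogonal. We use Ky Fan's inequality \cite{fan}: if $Y$ is positive semidefinite and $P$ is a projector of rank at most $k$, then $\tr(YP)$ is at most the sum of the $k$ largest eigenvalues of $Y$.

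\section{Fitting Two Series}
\label{sec:two}

We divide the time axis into windows. The data in a window can be chosen so that one breakpoint slides between two observations without changing the loss. A large change of slope between two windows uses up one further breakpoint. Continuity there gives two equations in one new unknown, and hence one relation between the neighboring sliding breakpoints.

\subsection{Window Construction}

For $s\in\{\pm\frac12,\pm\frac32,\dots,\pm\frac{25}2\}$, let
\[
\psi(s)=(\psi_1(s),\psi_2(s))=\Bigl(|s|-\tfrac{13}2,\ \tfrac{13}{15}s-\tfrac{15}2\sgn s\Bigr).
\]
Since $\sum|s|=169$ and $\sum s^2=2925/2$, the vectors $\psi_1,\psi_2\in\R^{26}$ are orthogonal to each other and to all affine functions, and both have squared norm $364$. For $|\tau|\le1/15$, on these $26$ points,
\begin{equation}\label{eq:slide}
\bigl|s-\tfrac{15}2\tau\bigr|=\psi_1(s)+\tau\psi_2(s)+\text{an affine function of }s.
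\end{equation}
Let $\Pi(\tau)$ be the projector of $\R^2$ onto the line through $(1,\tau)$. Put
\[
\alpha=\tfrac{13}2,\quad \gamma=\tfrac{113}{30},\quad p=(\alpha,\gamma),\quad q=(\alpha,-\gamma),\quad p'=(1,\tfrac{13}{15}),\quad q'=(-1,\tfrac{13}{15}).
\]
The right affine piece of $\psi$ takes the value $p+\rho p'$ at $s=13+\rho$. The left piece takes the value $q+\rho q'$ at $s=-13+\rho$. Note that $7.5<|p|=|q|<7.52$ and $|p'|=|q'|<1.325$.

\begin{enumerate}[label=\textbf{(W\arabic*)},wide]
\item Windows: There are $n$ consecutive windows of $26$ observations, so $T=26n$. Window $j$ has center $t_j=26j-25/2$.

\item Matrices: Window $j$ has a matrix $B_j\in\Q^{2\times2}$. Let $\lambda_j\ge\lambda_j'$ be the eigenvalues of $B_j^\top B_j$. The window is either \emph{plain}, with $B_j=0$, or \emph{active}, with $\lambda_j'\le1\le\lambda_j\le2$.

\item Trends: The affine functions $\ell_j:\R\to\R^2$ are given by $\ell_1=0$ and
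\[
(\ell_{j+1}-\ell_j)(t_j+13+\rho)=b_j+\rho g_j,
\]
where $b_j,g_j\in\Q^2$, $|b_j|\le20$, and $|g_j|\ge1000n$.

\item Data: In window $j$, $y_t=\ell_j(t)+B_j\psi(t-t_j)$. If $A$ windows are active, then $K=n+A$. We set $\beta=364\sum_j\lambda_j'$.
\end{enumerate}

For projectors $\Pi_1,\dots,\Pi_n$ of $\R^2$ and real numbers $\rho_j$, the \emph{junction equations} are
\begin{equation}\label{eq:junction}
B_j\Pi_j(p+\rho_jp')-B_{j+1}\Pi_{j+1}(q+\rho_jq')=b_j+\rho_jg_j,\qquad j=1,\dots,n-1.
\end{equation}

\begin{lemma}[Optimal Fits of the Window Construction]\label{lem:window}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\OPT\ge\beta$.
\item Let $\Pi_j=0$ for plain windows. For active windows, let $\Pi_j=\Pi(\tau_j)$, where $|\tau_j|\le1/15$ and $(1,\tau_j)$ is an eigenvector of $B_j^\top B_j$ for $\lambda_j$. If \eqref{eq:junction} holds with all $|\rho_j|<1/2$, then there is a fit of loss $\beta$ with breakpoints
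\begin{equation}\label{eq:breaks}
t_j+\tfrac{15}2\tau_j\quad(j\text{ active}),\qquad t_j+13+\rho_j\quad(j<n).
\end{equation}
\item Suppose that every $B_j^\top B_j$ is a nonzero projector and that $\OPT=\beta$. Then \eqref{eq:junction} has a solution in which the ranks of the $\Pi_j$ sum to $n$, the range of $\Pi_j$ lies in that of $B_j^\top B_j$, and each $\Pi_j$ of rank one equals $\Pi(\tau_j)$ with $|\tau_j|\le1/15$. Every fit of loss $\beta$ yields such a solution, and its breakpoints are \eqref{eq:breaks} if all ranks are one.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider a fit $f$ of loss at most $\beta+1\le400n$. Its residuals have norm at most $20\sqrt n$. For $j<n$, the second differences of the trend at $26j$ and $26j+1$ are $g_j/2\pm b_j$. Since $|B_i\psi(s)|\le14$, both corresponding second differences of $f$ lie within $20+56+80\sqrt n<|g_j|/2$ of $g_j/2$. Hence both are nonzero.

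By \eqref{eq:hinge}, the \emph{zone} $(26j-1,26j+2)$ therefore contains $1+\sigma_j$ breakpoints with $\sigma_j\ge0$. If $\sigma_j=0$, its only breakpoint lies in $(26j,26j+1)$. Let $k_j$ count the breakpoints in window $j$ outside all zones. Then $\sum k_j+\sum\sigma_j=A$.

On the observations of window $j$, each coordinate of $f-\ell_j$ is a combination of affine functions, $k_j$ hinges, and $\nu_j\le2$ unit vectors. The unit vector of the first or last observation is included when the adjacent zone has more than one breakpoint. Thus $\sum\nu_j\le2\sum\sigma_j$. Write the projector onto the span of all these vectors as $H+U_j+P_j$. Here $H$ projects onto the affine functions, and $H+U_j$ projects onto the span of the affine functions and the unit vectors. The rank of $P_j$ is at most $k_j$.

Let $Y_j$ be the $26\times26$ matrix with entries $\ip{B_j\psi(s)}{B_j\psi(s')}/364$. Its eigenvalues are $\lambda_j$, $\lambda_j'$, and zeros, and $Y_jH=0$. The loss $L_j$ in window $j$ satisfies
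\begin{equation}\label{eq:local}
L_j/364\ge\tr Y_j-\tr(Y_jP_j)-\tr(Y_jU_j).
\end{equation}
At either end observation, the diagonal entry of $Y_j$ is at most $2(36+100/9)/364<0.26$, and that of $H$ is $17/117$. After their affine parts are removed, the unit vectors have a Gram matrix with eigenvalues at least $1-34/117>0.7$. Hence $\tr(Y_jU_j)\le0.4\nu_j$.

For an active window, Ky Fan's inequality and $\lambda_j'\le1\le\lambda_j$ now give
\[
L_j/364\ge\lambda_j'+1-k_j-0.4\nu_j.
\]
For a plain window, $L_j/364\ge-k_j$ holds trivially. Summing,
\begin{equation}\label{eq:total}
\frac1{364}\sum_jL_j\ge\sum_j\lambda_j'+A-\sum_jk_j-0.8\sum_j\sigma_j=\frac\beta{364}+0.2\sum_j\sigma_j.
\end{equation}

(b) In window $j$, use the affine pieces of $\ell_j+B_j\Pi_j\psi$. In an active window they meet at $t_j+\frac{15}2\tau_j$, by \eqref{eq:slide}. By \eqref{eq:junction}, the pieces of neighboring windows meet at $t_j+13+\rho_j$. The loss in window $j$ is $364\tr\bigl(B_j^\top B_j(I-\Pi_j)\bigr)=364\lambda_j'$.

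(c) Take a sequence of fits whose losses tend to $\beta$; for a given fit of loss $\beta$, take the constant sequence. By \eqref{eq:total}, eventually all $\sigma_j=0$, so $U_j=0$ and $\sum k_j=n$. Pass to a subsequence on which the $k_j$ are constant and the breakpoints, fitted values, and $P_j$ converge.

In the limit, every window bound is tight. Since $Y_j$ is now a projector of trace $1+\lambda_j'$, this gives $\tr(Y_jP_j)=k_j$. The range of $P_j$ is therefore a $k_j$-dimensional subspace of the range of $Y_j$. It has the form $\{\ip u\psi:u\in S_j\}$ for a subspace $S_j$ of the range of $B_j^\top B_j$. Let $\Pi_j$ project onto $S_j$. Equality in \eqref{eq:local} shows that the limiting fitted values are $\ell_j+B_j\Pi_j\psi$.

For every fit in the subsequence, the line through the last two fitted values of window $j$ meets the line through the first two of window $j+1$ at the breakpoint of the zone. Passing to the limit gives \eqref{eq:junction}.

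Finally, let $k_j=1$. The second differences of $\ip u\psi$ vanish outside $s=\pm1/2$. By \eqref{eq:hinge}, the breakpoint in window $j$ must converge to a point of $[t_j-\frac12,t_j+\frac12]$. Writing this point as $t_j+\frac{15}2\tau_j$, we obtain $\Pi_j=\Pi(\tau_j)$ from \eqref{eq:slide}.
\end{proof}

\subsection{Exponential Precision}

When $T=13K$, the \emph{uniform assignment} places $13$ consecutive observations in each segment.

\begin{theorem}[Exponential Precision for Two Series]\label{thm:precision}
For every even $K\ge4$, there are integer data of magnitude $O(K^3)$, with $D=2$ and $T=13K$, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item An optimal fit exists. Every optimal fit has the uniform assignment and satisfies
\[
0<r_{K-1}-(T-13)\le2^{-2^{K/2}}.
\]
\item For every optimal fit, each nonzero rational polynomial vanishing at $r_{K-1}$ has a list of coefficients, zeros included, of total binary length $\Omega(2^{K/2}/\log K)$.
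\item Under some other segment assignment, the least loss is greater than $\OPT$ and at most $(1+2^{-2^{K/2}})\OPT$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $n=K/2$, $B_1=\Pi(1/30)$, and $B_j=I$ for $j\ge2$. Let $M=1000n$ and $e=(\gamma,\alpha)$, so that $e\perp q$. Put $\vartheta_j=0$ for $j\le n-2$ and $\vartheta_{n-1}=-1/15$. Define the trends by
\[
b_j+\rho g_j=\Pi(0)(p+\rho p')-\Pi(\vartheta_j)(q+\rho q')+\rho Me.
\]
Condition (W3) holds. The data have magnitude $O(n^3)$ and a common denominator independent of $n$. Scaling them to integers affects none of the claims, so we work with the unscaled data.

Consider projectors as in Lemma~\ref{lem:window}(c), and fix a junction $j$. With $X=\Pi_j-\Pi(0)$ and $X'=\Pi_{j+1}-\Pi(\vartheta_j)$, its equation is
\begin{equation}\label{eq:square}
X(p+\rho p')-X'(q+\rho q')=\rho Me.
\end{equation}
Let $\mu\le2$ be the sum of the operator norms of $X$ and $X'$. The component of \eqref{eq:square} along $e$ determines $\rho$ as a continuous function of $(X,X')$, with $|\rho|\le2\mu/M$. With this value of $\rho$, the equation is equivalent to its inner product with $q$, namely
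\begin{equation}\label{eq:scalar}
\ip q{Xp}-\ip q{X'q}+R=0,\qquad |R|\le|\rho|\,|q|\,|p'|\,\mu\le\mu^2/100,
\end{equation}
where $R$ is continuous in $(X,X')$. Direct computation gives
\[
\ip q{(\Pi(\tau)-\Pi(0))p}=-\frac{(\alpha^2+\gamma^2)\tau^2}{1+\tau^2},\qquad
h(\tau):=\ip q{\Pi(\tau)q}=\frac{(\alpha-\gamma\tau)^2}{1+\tau^2}.
\]
For $|\tau|\le1/15$,
\[
56\le\frac{\alpha^2+\gamma^2}{1+\tau^2}\le57,\qquad
44\le-h'(\tau)=\frac{2(\alpha-\gamma\tau)(\gamma+\alpha\tau)}{(1+\tau^2)^2}\le53.
\]

We first show that all ranks are one. The term $\ip q{Xp}$ equals $-\alpha^2<-42$ if $\Pi_j=0$, and is at least $-\gamma^2>-15$ otherwise. The term $\ip q{X'q}$ is at most $-\alpha^2$ if $\Pi_{j+1}=0$, and exceeds $-8$ otherwise. By \eqref{eq:scalar}, $\Pi_j=0$ if and only if $\Pi_{j+1}=0$. Since the ranks sum to $n$, none is zero, and so all are one. In particular, $\tau_1=1/30$.

Write $\tau=\tau_j$ and $\delta=\tau_{j+1}-\vartheta_j$. Then $\mu\le|\tau|+|\delta|$. By the mean value theorem, \eqref{eq:scalar} becomes
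\[
\kappa\delta-\kappa'\tau^2+R=0,\qquad \kappa\in[44,53],\quad\kappa'\in[56,57],\quad|R|\le(\tau^2+\delta^2)/50.
\]
Since $|\delta|\le2/15$, every solution satisfies
\begin{equation}\label{eq:contract}
\tau_j^2\le\tau_{j+1}-\vartheta_j\le2\tau_j^2.
\end{equation}
Conversely, if $0<\tau\le1/30$, the left side of \eqref{eq:scalar} is negative at $\delta=0$ and positive at $\delta=2\tau^2$. The junction equations can therefore be solved from left to right. By Lemma~\ref{lem:window}(a) and (b), $\OPT=\beta=364(n-1)$, and this value is attained.

(a) By Lemma~\ref{lem:window}(c), every optimal fit satisfies \eqref{eq:contract}. Induction gives $0<2\tau_j\le15^{-2^{j-1}}$ for $j<n$ and $0<2(\tau_n+1/15)\le15^{-2^{n-1}}$. Hence $13i<r_i<13i+1$ for $1\le i<K$, and
\[
0<r_{K-1}-(T-13)=\tfrac{15}2\bigl(\tau_n+\tfrac1{15}\bigr)\le\tfrac{15}4\,15^{-2^{n-1}}\le2^{-2^n}.
\]

(b) Suppose the coefficient list has length $L$. After denominators are cleared, the degree is at most $L$ and the coefficients have magnitude at most $2^L$. Shifting the variable by $T-13$ gives integer coefficients of magnitude at most $(4T)^L$. By Cauchy's root bound, every nonzero root of the shifted polynomial has modulus at least $1/(1+(4T)^L)$. Comparison with (a) proves the claim.

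(c) Reassign observation $T-13$ to the last segment. The breakpoints compatible with this assignment form a compact box on which the hinges and affine functions stay linearly independent. The least loss is thus attained, and it exceeds $\OPT$ by (a).

Now move the last hinge of an optimal fit to $T-13$, keeping its coefficient $u=\Pi(\tau_n)(2,0)$. Only the last $13$ fitted values change, each by $(r_{K-1}-T+13)u$. The residuals $(I-\Pi(\tau_n))\psi$ are orthogonal to $u$. The loss therefore increases by at most $52\cdot2^{-2^{n+1}}\le2^{-2^n}\OPT$.
\end{proof}

\begin{remark}[Exact and Numerical Algorithms]
By (b), no polynomial-time algorithm can return the optimal breakpoints in the format of \cite{single}. Implicit descriptions, such as a system of equations, are not excluded. By (c), a relative optimality tolerance above $2^{-2^{K/2}}$ does not certify even the segment assignment.
\end{remark}

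\subsection{Hardness of the Decision Problem}

\begin{theorem}[Sums of Euclidean Lengths]\label{thm:roots}
Deciding whether $\sum_{i=1}^k|v_i|\ge c$, given $v_1,\dots,v_k\in\mathbb Z^2$ and $c\in\mathbb Z$, reduces in polynomial time to $\FIT_2$.
\end{theorem}

\begin{proof}
Let $d_i=|v_i|^2$. Integer lengths can be moved into $c$, so assume that no $d_i$ is a square. The rotation through $2\arctan(1/30)$ is rational. Applying it a bounded number of times, we may assume that $v_i=(v_{i1},v_{i2})$ is rational and has polar angle in $[0,2\arctan(1/30))$. Choose a rational $\varepsilon>0$ with $\varepsilon\sqrt{d_i}\le1/3$ for all $i$.

Use $n=2k-1$ windows, alternately active and plain. The $i$th active window has matrix
\[
B=I+\varepsilon S,\qquad S=\begin{pmatrix}v_{i1}&v_{i2}\\ v_{i2}&-v_{i1}\end{pmatrix}.
\]
Its singular values are $1\pm\varepsilon\sqrt{d_i}$, so (W2) holds. The projector onto its leading eigenvector is $\Pi=(I+S/\sqrt{d_i})/2$. This equals $\Pi(\tau)$ for some $\tau\in[0,1/30)$.

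At each junction next to this window, take $\rho=\sqrt{d_i}/N$, with $N$ an integer large enough that $\rho\le1/(1000n)$. The left side of \eqref{eq:junction} is then a vector $X\in\Q(\sqrt{d_i})^2$. It can be written uniquely as $b+\rho g$ with $b,g\in\Q^2$, and we use these vectors for the trend.

To check (W3), let $X^*$ be the algebraic conjugate of $X$. Conjugation sends $\Pi$ to $I-\Pi$ and $\rho$ to $-\rho$. At the right junction,
\[
2b=X+X^*=B\bigl(p+\rho(2\Pi-I)p'\bigr),\qquad
2\rho g=X-X^*=B\bigl((2\Pi-I)p+\rho p'\bigr).
\]
Since $2\Pi-I$ is orthogonal, $|b|\le6$ and $|g|\ge2/\rho$. The left junction is treated in the same way with $-q,-q'$ in place of $p,p'$. Lemma~\ref{lem:window}(a) and (b) give
\[
\OPT=364\sum_i\bigl(1+\varepsilon^2d_i-2\varepsilon\sqrt{d_i}\bigr).
\]
This is at most $364\bigl(k+\varepsilon^2\sum_id_i-2\varepsilon c\bigr)$ exactly when $\sum_i|v_i|\ge c$.
\end{proof}

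\begin{theorem}[Hardness with a Given Segment Assignment]\label{thm:np}
$\FIT_2$ is NP-hard. It remains NP-hard when $T=13K$ and the fit is required to have the uniform assignment.
\end{theorem}

\begin{proof}
We reduce from Partition: given positive integers $d_1,\dots,d_k$, decide whether $\sum\pm d_j=0$ for some choice of signs. Let $L$ be a sufficiently large absolute integer, and put
\[
C=\sum_jd_j,\qquad \delta=\frac1{LC^2},\qquad M=\frac{Lk}\delta,\qquad n=k+3.
\]
The constants in $O(\cdot)$ below do not depend on $L$ or on the input.

Identify $\R^2$ with $\mathbb C$, so that $q=\bar p$. Then $\Pi(\tau)X=(X+e^{i\chi}\bar X)/2$, where $\chi=2\arctan\tau$. For a projector $\Pi_j$, put $P_j=(2\Pi_jp-p)/\bar p$ and $Q_j=(2\Pi_j\bar p-\bar p)/p$. Both have modulus one. If $\Pi_j=\Pi(\tau_j)$, both equal $e^{i\chi_j}$ with $\chi_j=2\arctan\tau_j$. If $\Pi_j\in\{0,I\}$, their real parts have absolute value $(\alpha^2-\gamma^2)/(\alpha^2+\gamma^2)<1/2$.

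Let $\chi^0=2\arctan\frac1{30}$ and $\chi^\pm=2\arctan(\frac1{30}\pm\frac\delta2)$. Give the junctions the following parameters:
\[
\begin{array}{c|ccc}
j&\varepsilon_j&s_j&\kappa_j\\ \hline
1,\dots,k&2\arctan(\delta d_j)&1&0\\
k+1&0&1&\cos\chi^--1\\
k+2&0&-1&2-\cos\chi^-+\cos\chi^+
\end{array}
\]
Starting from $o_1=1$, define
\[
u_j=o_j\bar p\,e^{i\varepsilon_j},\qquad o_{j+1}=s_ju_j/p,\qquad g_j=iMu_j,\qquad 2b_j=o_jp-o_{j+1}\bar p+\kappa_ju_j.
\]
Let $B_1=\Pi(1/30)$, and for $j\ge2$ let $B_j$ be multiplication by $o_j$, which has modulus one. These data are rational, have polynomial size, and satisfy (W2) and (W3).

For projectors as in Lemma~\ref{lem:window}(c), multiplying \eqref{eq:junction} by $2/u_j$ gives
\[
e^{-i\varepsilon_j}P_j-s_jQ_{j+1}-\kappa_j=\rho_j(2iM+\omega_j),
\]
where $|\omega_j|\le1$ and $\omega_j$ depends only on the two projectors, continuously. The imaginary part determines $\rho_j$, with $|\rho_j|\le2/M$. The real part is
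\begin{equation}\label{eq:fold}
\operatorname{Re}(e^{-i\varepsilon_j}P_j)-s_j\operatorname{Re}Q_{j+1}=\kappa_j+R_j,\qquad|R_j|\le2/M,
\end{equation}
with $R_j$ continuous in the projectors.

Suppose $\OPT=\beta$, and apply Lemma~\ref{lem:window}(c). Since $\kappa_{k+2}$ is close to $2$, equation \eqref{eq:fold} forces the last two projectors to have rank one. At every earlier junction, $\kappa_j$ and $\varepsilon_j$ are close to zero, so $\Pi_j$ has rank one whenever $\Pi_{j+1}$ does. Hence all ranks are one, and $\chi_1=\chi^0$.

For $j\le k$, we get $\cos\chi_{j+1}=\cos(\chi_j-\varepsilon_j)+O(1/M)$. Since $\sum\varepsilon_j\le2/L$, induction shows that $|\chi_j|$ stays near $\chi^0$, where the cosine has nonzero derivative. Thus $|\chi_{j+1}|=|\chi_j|-\sgn(\chi_j)\varepsilon_j+O(1/M)$. Using $\varepsilon_j=2\delta d_j+O(\delta^3d_j^3)$,
\begin{equation}\label{eq:sum}
|\chi_{k+1}|=\chi^0-2\delta\sum_{j=1}^k\sgn(\chi_j)d_j+O(\delta/L).
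\end{equation}
The last two junctions give
\begin{equation}\label{eq:test}
\begin{aligned}
1-\cos\chi_{k+2}&=\cos\chi^--\cos\chi_{k+1}+O(1/M),\\
1-\cos\chi_{k+3}&=\cos\chi_{k+1}-\cos\chi^++O(1/M).
\end{aligned}
\end{equation}
The left sides are nonnegative, and $|\chi^\pm-\chi^0|\le\delta$. Hence $|\chi_{k+1}|$ is within $\delta+O(\delta/L)$ of $\chi^0$. The integer sum in \eqref{eq:sum} must then be zero.

Conversely, take signs that solve the Partition instance, with the first sign positive. For $j=1,\dots,k$, the intermediate value theorem gives a solution $\chi_{j+1}$ of \eqref{eq:fold} of either sign, with $|\chi_{j+1}|<2\arctan\frac1{15}$. Choose the prescribed signs. By \eqref{eq:sum}, $|\chi_{k+1}|=\chi^0+O(\delta/L)$. Both right sides of \eqref{eq:test} are then positive and $O(\delta)$, so the intermediate value theorem also solves the last two junctions in the same range. Lemma~\ref{lem:window}(b) gives a fit of loss $\beta$ with the uniform assignment.
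\end{proof}

\section{Comparison with Quadratic Systems of Bounded Width}
\label{sec:width}

Two series can pass one real number from window to window. We now show that the number of real values that can be passed along the time axis grows in proportion to $D$, and that arbitrary quadratic equations can be imposed on them.

\begin{definition}[Width of a Quadratic System]
A \emph{quadratic system} is a list of equations $\ell_1\ell_2=\ell_3\ell_4$, where the $\ell_i$ are rational affine functions of the variables. A variable is \emph{live} from the first equation in which it occurs to the last, inclusive. The \emph{width} is the largest number of variables live at one equation. The system is \emph{bounded} if all its real solutions have all coordinates in $[-1,1]$. $\QUAD_w$ is the problem of deciding whether a system of width at most $w$ has a solution with all coordinates in $[-1,1]$.
\end{definition}

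\begin{theorem}[Dimension and Width]\label{thm:width}
$\QUAD_w$ reduces to $\FIT_{2w+24}$, and $\FIT_D$ reduces to $\QUAD_{5D+10}$. Both are many-one reductions running in time polynomial in the input length, $w$, and $D$.
\end{theorem}

\subsection{Block Formulation}

We first describe fits through the linear equations satisfied by their values. Let $J=\{2,\dots,T-1\}$ and $m=T-1-K$. Extend each $x\in\R^J$ by zeros, and define $Zx\in\R^T$ by
\[
(Zx)_t=(-1)^{t+1}(x_{t-1}+2x_t+x_{t+1}).
\]
The map $Z$ is injective, and its range is the orthogonal complement of the affine sequences. With $a_t=(-1)^t(\Delta y)_t\in\Q^D$, summation by parts gives
\[
\sum_t(Zx)_ty_t=\sum_{t\in J}x_ta_t=:a(x).
\]
Any rational vectors $a_t$ arise from rational data, which are found by summing twice.

A \emph{block system} is a list of $m$ nonzero nonnegative vectors $x^1,\dots,x^m\in\R^J$, each supported entirely to the left of the next. Its \emph{value} is $\sum_{d=1}^D|Py^d|^2$, where $y^d\in\Q^T$ is the $d$th series and $P$ projects onto the span of the $Zx^i$. Equivalently, the value is the least $\sum_t|y_t-\hat y_t|^2$ subject to $\sum_t(Zx^i)_t\hat y_t=0$ for all $i$.

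\begin{lemma}[Equivalence of Fits and Block Systems]\label{lem:blocks}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every fit yields a block system whose value is at most its loss and whose supports are intervals. If $t$ and $t+1$ lie in the support of one of its blocks $x$, then $t+x_t/(x_t+x_{t+1})$ is a breakpoint.
\item If the supports of a block system partition $J$, then its value is the loss of a fit.
\item $\OPT$ is the minimum value of a block system.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:hinge}, $Zx$ is orthogonal to the hinge at $t+\theta$ exactly when $(1-\theta)x_t=\theta x_{t+1}$. Each nontrivial equation of this kind sets one entry to zero or fixes a positive ratio between two adjacent entries. The solution space of the $K-1$ equations thus has a basis of nonnegative vectors whose supports are disjoint intervals. Its dimension is at least $|J|-(K-1)=m$. Any $m$ of these basis vectors prove (a).

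For (b), there are exactly $K-1$ adjacent pairs inside the supports. Place a breakpoint at $t+x_t/(x_t+x_{t+1})$ for each pair. The solution space is then the span of the blocks, so the least loss with these breakpoints equals the value.

For (c), normalize each block to have sum one. The block systems then form a compact set on which the value is continuous, and those in (b) are dense in it.
\end{proof}

\subsection{Simulation of Quadratic Systems}

\begin{proposition}[Simulation]\label{prop:simulation}
From a bounded quadratic system of width at most $w$ with $N\ge1$ equations, one can compute in polynomial time a fitting instance with $D=2w+22$ and $\OPT\ge2N$. Equality holds if and only if the system is solvable, and then the infimum is attained. All fits of loss $2N$ have the same, known segment assignment. A rational map with rational coefficients sends their breakpoint vectors onto the solution set.
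\end{proposition}

\begin{proof}
Every other block will store a point of a sphere at constant cost. The blocks in between will impose affine equations on consecutive points at no cost.

\paragraph{The sphere.}
Call a nonnegative vector \emph{standard} if it has the form $(1,1,\pi,1,1)$, where the entries of $\pi$ sum to one. For $x\in\R^{w+7}$, let $z(x)\in\R^{w+9}$ be its convolution with $(1,2,1)$. The standard vectors of length $w+7$ span a space of dimension $w+3$; let $E$ be its image under $z$. If $x$ is standard, then $z(x)_1=1$. Hence $\xi(x)=z(x)/|z(x)|^2$ lies on the sphere
\[
\Sigma=\{\xi\in E:|\xi|^2=\xi_1\},
\]
which is contained in the unit ball. Conversely, if $\xi\in\Sigma$ and $z^{-1}(\xi)$ is positive, then $x=z^{-1}(\xi)/\xi_1$ is a positive standard vector with $\xi(x)=\xi$.

Let $\xi^0$ be the point obtained from the uniform $\pi$, and let $e_0$ be the vector from $\xi^0$ to the center of $\Sigma$. Complete $e_0$ to a rational orthogonal basis $e_0,\dots,e_{w+2}$ of $E$. In the coordinates $\xi=\xi^0+\sum_h\eta_he_h$, the sphere has the equation
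\begin{equation}\label{eq:sphere}
\eta_0(2-\eta_0)=\sum_{h=1}^{w+2}\kappa_h\eta_h^2,\qquad\kappa_h=|e_h|^2/|e_0|^2.
\end{equation}
Since $z^{-1}(\xi^0)$ is positive, we can compute a rational $\delta\in(0,1)$ such that $z^{-1}(\xi)$ is positive whenever all $|\eta_h|\le\delta$.

\paragraph{Encoding the equations.}
Give each variable a register in $\{1,\dots,w\}$, so that variables live at the same equation have different registers. This is a greedy coloring of intervals. We use points $\xi^1,\dots,\xi^{2N}\in\Sigma$ and a small rational $\varepsilon>0$.

For equation $i$, let $\eta$ and $\eta'$ be the coordinates of $\xi^{2i-1}$ and $\xi^{2i}$. Read a live variable with register $h$ as $\eta_h/\varepsilon$, and impose
\begin{equation}\label{eq:product}
\begin{gathered}
\eta'_h=\eta_h\quad(h=0,\dots,w),\\
\eta_{w+1}-\eta'_{w+1}=\varepsilon\ell_1/\kappa_{w+1},\qquad \eta_{w+1}+\eta'_{w+1}=\varepsilon\ell_2,\\
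\eta'_{w+2}-\eta_{w+2}=\varepsilon\ell_3/\kappa_{w+2},\qquad \eta'_{w+2}+\eta_{w+2}=\varepsilon\ell_4.
\end{gathered}
\end{equation}
Between $\xi^{2i}$ and $\xi^{2i+1}$, impose equality of the registers of the variables live at both equations $i$ and $i+1$. These conditions have the form $(\xi^i,\xi^{i+1})\in A_i$, for nonempty rational affine subspaces $A_1,\dots,A_{2N-1}$ of $E\times E$.

Under \eqref{eq:product}, the right sides of \eqref{eq:sphere} for $\eta$ and $\eta'$ differ by $\varepsilon^2(\ell_1\ell_2-\ell_3\ell_4)$. Points of $\Sigma$ that satisfy all the conditions therefore give a solution of the system.

Conversely, take a solution. It lies in the cube because the system is bounded. Set the unused registers to zero. All $\eta_h$ with $h\ge1$ are then determined and proportional to $\varepsilon$. We choose $\varepsilon$ so that, throughout the cube, these coordinates and the right side $\sigma$ of \eqref{eq:sphere} are at most $\delta$ in absolute value. Put $\eta_0=1-\sqrt{1-\sigma}\in[0,\delta]$. The resulting points satisfy all the conditions and come from positive standard vectors.

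For each $i$, compute a rational simplex $S_i\subset A_i$, of the same dimension as $A_i$, whose relative interior contains the bounded set $A_i\cap(\Sigma\times\Sigma)$.

\paragraph{The data.}
Partition $J$ into $m=4N-1$ consecutive regions, and put $K=T-1-m$. Region $2i-1$ has $w+7$ indices. Region $2i$ has two indices at each end and one inner index for each vertex of $S_i$. The $D$ coordinates consist of four control coordinates and two groups of $w+9$ coordinates, numbered $0$ and $1$.
\begin{enumerate}[label=\textbf{(S\arabic*)},wide]
\item Control: Label the indices of each odd region $1,2,3,\dots,3,4,5$, and those of each even region $5,4,3,\dots,3,2,1$. Define the control part of $a(x)$ as
\[
100N\,(W_1-W_5,\dots,W_4-W_5),
\]
where $W_l$ is the sum of the entries of $x$ with label $l$.
\item Storage: For $x$ supported on region $2i-1$, $a(x)$ equals $z(x)$ in group $i\bmod2$ and zero in the other group.
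\item Links: At the inner index of region $2i$ belonging to the vertex $(u,u')$ of $S_i$, the vector $a_t$ equals $6u$ in group $i\bmod2$ and $6u'$ in the other group. At the four outer indices, it is zero in both groups.
\end{enumerate}
All these quantities are computed by rational linear algebra in polynomial time.

\paragraph{Correctness.}
Consider a block system of value at most $2N$. Scale one of its blocks $x$ to have sum one, so that $|Zx|^2\le6$. If some $W_l$ were zero, two of the five weights would differ by at least $1/5$. Then $|a(x)|\ge10N$, and the value would be at least $|a(x)|^2/|Zx|^2>2N$. So the support of every block contains both labels $1$ and $5$, and the interval it spans contains a whole region. There are $m$ blocks and $m$ regions. Hence block $x^j$ spans exactly region $j$.

Now consider any block system with $x^j$ supported on region $j$. The vectors $Zx^j$ with $j$ odd have disjoint supports. Bessel's inequality and (S2) give
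\begin{equation}\label{eq:bessel}
\text{value}\ \ge\ \sum_{j\text{ odd}}\frac{|a(x^j)|^2}{|Zx^j|^2}\ \ge\ 2N.
\end{equation}
The second inequality is tight exactly when the control part vanishes on all odd blocks. The first is tight exactly when each series, minus its projection onto the odd $Zx^j$, is orthogonal to the even ones. This means
\begin{equation}\label{eq:tight}
a(x^j)=\sum_{l=j\pm1}\ip{Zx^j}{Zx^l}\frac{a(x^l)}{|Zx^l|^2}\qquad\text{for even }j.
\end{equation}
If both are tight, the control part vanishes on all blocks, so all blocks can be scaled to be standard.

For adjacent standard blocks, $\ip{Zx^j}{Zx^{j+1}}=4+1+1=6$. By (S2) and (S3), equation \eqref{eq:tight} for $j=2i$ then says that the inner entries of $x^{2i}$ are the barycentric coordinates of $\bigl(\xi(x^{2i-1}),\xi(x^{2i+1})\bigr)$ in $S_i$.

Thus $\OPT\ge2N$ by Lemma~\ref{lem:blocks}(c), and equality yields a solution of the system. Conversely, a solution gives positive standard odd blocks, and the barycentric coordinates give positive standard even blocks. Both inequalities in \eqref{eq:bessel} are then tight, and Lemma~\ref{lem:blocks}(b) gives a fit of loss $2N$.

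Finally, apply Lemma~\ref{lem:blocks}(a) to any fit of loss $2N$. Each of the $K-1$ gaps inside the regions has a breakpoint in its interior, which fixes the segment assignment. The ratios $x_{t+1}/x_t$ are rational functions of these breakpoints. So are the points $\xi^i$ and the values of the variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Given an instance of $\QUAD_w$, insert the equation $v\cdot v=(1-s)(1+s)$, with a new variable $s$, after the first equation containing each variable $v$. The new system is bounded and has width at most $w+1$. It is solvable exactly when the original system is solvable in the cube. Proposition~\ref{prop:simulation} gives the first reduction.

For the second reduction, introduce fitted values $\hat y_1,\dots,\hat y_T\in\R^D$. For $t=2,\dots,T-1$ in order, write
\[
\begin{gathered}
x_t=u_t^2,\qquad b_t(1-b_t)=0,\qquad n_t=n_{t-1}+b_t,\\
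\sigma_t=\sigma_{t-1}+x_t-b_t,\qquad b_t\sigma_t=0,\\
s_t=s_{t-1}+(-1)^tx_t(\Delta\hat y)_t,\qquad b_ts_t=0,
\end{gathered}
\]
where $s_t\in\R^D$. The initial values $n_1,\sigma_1,s_1$ are zero, and we require $b_{T-1}=1$ and $n_{T-1}=m$. The indices with $b_t=1$ cut $J$ into $m$ intervals. On each interval, $x$ is nonnegative, has sum one, and satisfies $\sum_t(-1)^tx_t(\Delta\hat y)_t=0$.

Add the equation $\sum_t|y_t-\hat y_t|^2+u^2=\beta$, accumulated one square at a time as each $\hat y_t$ is introduced. By Lemma~\ref{lem:blocks}(c), the system is solvable exactly when $\OPT\le\beta$. At time $t$, the live variables are among $\hat y_{t-1},\hat y_t,\hat y_{t+1},s_{t-1},s_t$ and at most ten scalars. In any solution, $|y_t-\hat y_t|^2\le\beta$ and $0\le x_t\le1$. All variables are therefore bounded by a number computable in polynomial time, and rescaling puts them in the cube.
\end{proof}

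\subsection{Consequences}

\begin{corollary}[Algebraic Consequences]\label{cor:consequences}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every real algebraic number $\zeta$, there is an instance with $D=28$ that has an optimal fit, and in which the breakpoints of every optimal fit generate a field containing $\zeta$.
\item For positive integers $d_1,\dots,d_k,c$, deciding $\sum\sqrt{d_i}\le c$ and deciding $\sum\sqrt{d_i}\ge c$ both reduce to $\FIT_{28}$.
\item If $D$ is part of the input, the fitting problem is $\exists\R$-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take a rational interval $[l,u]$ that isolates $\zeta$ among the roots of its minimal polynomial. Write $(v-l)(u-v)=s^2$, evaluate the polynomial at $v$ by Horner's rule, and set the result to zero.

For (b), let $v_0=0$, and for each $i$ write $(v_i-v_{i-1})^2=d_i$ and $v_i-v_{i-1}=s_i^2$. End with $\pm(v_k-c)=s^2$.

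These systems have width at most three and are bounded after rescaling, so Proposition~\ref{prop:simulation} applies.

For (c), deciding whether equations of the forms $x=1$, $x+y=z$, and $xy=1$ have a common solution with all variables in $[1/2,2]$ is $\exists\R$-complete \cite{abrahamsen}. Rescale the variables and apply the first reduction of Theorem~\ref{thm:width}. The second reduction gives membership in $\exists\R$.
\end{proof}

\begin{remark}[Reformulation as a MIP]
Deciding whether a rational quadratic function is at most a given threshold at some mixed-integer point of a rational polyhedron is in NP \cite{delpia}. Irrational optima alone do not prevent a fitting instance from being converted into an equivalent question of this kind. By Theorem~\ref{thm:roots}, however, a polynomial-time conversion for two series would place the comparison $\sum|v_i|\ge c$ in NP. By Theorem~\ref{thm:width}, such conversions exist for all fixed $D$ if and only if $\QUAD_w$ is in NP for all fixed $w$. The ``if'' direction uses the NP-hardness of integer programming.
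\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For continuous least-squares fitting with shared breakpoints, a second series is enough to require exponentially long algebraic descriptions of the optimum. It also makes the problem NP-hard when the segment assignment is known. Tightening the segment-assignment constraints can remove neither obstacle. More generally, the number of series corresponds, up to a constant factor, to the width of the quadratic systems that the problem can express.

These are worst-case results about exact optimization, and they do not exclude efficient approximation. We have not shown $\exists\R$-hardness for any fixed $D$. By Theorem~\ref{thm:width}, that question is equivalent to the same question for quadratic systems of some fixed width. Other directions include the $\ell_1$ loss and the smallest dimension in which Corollary~\ref{cor:consequences}(a) holds.

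\end{document}
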